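# When Exact Solvability Forces Almost Global Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several attitude control laws have been proved almost globally stabilizing by solving the closed loop and taking limits. This paper shows that the form of the solutions can by itself force that conclusion. Consider a forward complete, real-analytic system on a connected submanifold of Euclidean space, with an exponentially stable equilibrium. If its solutions are quotients of exponential polynomials, then its state is part of the state of a Riccati equation with constant coefficients, and the region of attraction is the complement of a proper analytic set. The same holds if the solutions are only assumed meromorphic in time, under either of two conditions. The first is that some trajectory runs from a nondegenerate repeller to the equilibrium, as always happens in Morse–Smale systems. The second is that the manifold is compact and the linearization is a multiple of the identity. On compact manifolds, the systems of this Riccati type are exactly those that come from algebraic vector fields on smooth rational projective varieties. Finally, we determine when the decoupling feedback of Markdahl, Hoppe, Wang and Hu has meromorphic solutions on $\mathsf{SO}(n)$.

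**Keywords:** Almost global stability, exact solutions, Painlevé property, Riccati equation, attitude control.

## 1. Introduction

No continuous, time-invariant feedback stabilizes an attitude globally [4]. Attitude control therefore aims at almost global stability [7]. This is much harder to verify than local stability, since one usually has to find every other limit set and show that together they attract a null set.

Exact solutions offer a shortcut. Markdahl, Hoppe, Wang and Hu [21] introduce a feedback on $\mathsf{SO}(n)$ under which the reduced attitude obeys a Riccati equation. They write its solution as a quotient of hyperbolic functions and obtain almost global convergence by evaluating a limit. They solve for the full attitude when $n=3$, and treat its stability for general $n$ by a separate, longer argument. This raises two questions. Which closed loops can be solved exactly? Is it a coincidence that these solvable ones are almost globally stable?

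This paper answers both questions for single-valued exact solutions, under a nondegeneracy condition. The systems are real-analytic and forward complete, and have an exponentially stable equilibrium. Suppose that a set of solutions of positive measure continues meromorphically to complex time. This allows for hyperbolic and elliptic functions, the meromorphic Painlevé transcendents, and functions of arbitrary growth. Suppose also that either some trajectory runs from a nondegenerate repeller to the equilibrium, or the state space is compact and the linearization is a multiple of the identity. Theorem 12 then gives three conclusions:

- every solution is a rational function of $t$ and of the exponential modes of the linearization;
- the closed loop is a subsystem of a Riccati equation;
- the equilibrium is almost globally asymptotically stable.

No Lyapunov function is needed. For quotients of exponential polynomials, the nondegeneracy condition is not needed either. Theorem 14 classifies the resulting systems on compact manifolds, and Theorem 16 determines when the feedback of [21] belongs to this class.

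Earlier work is of two kinds. The first solves particular systems. Besides [21], it includes other feedback laws on $\mathsf{SO}(n)$ [22], gradient flows of height functions on classical groups [9], and the matrix Riccati equation [24]. The second deduces structure from the form of the solutions, an approach that goes back to Kowalevski's study of the rigid body [18]. Bass and Meisters classify planar flows that are polynomial in the initial state [3]. Guillot and Rebelo [13], and Guillot [12], classify meromorphic vector fields with single-valued solutions on complex surfaces. Kvalheim and Arathoon show that, if a flow on a connected space embeds in a linear system, then any compact attractor is global [19, Corollary 6]; see also [20]. For torus actions on smooth projective varieties, the existence of a dense attracting cell is classical [5]. In the present paper the dimension is arbitrary, and the algebraic structure is a conclusion rather than a hypothesis.

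The main new step is Proposition 7, which obtains a bound on orders of vanishing from a connection between a repeller and the equilibrium. The passage from such a bound to algebraic dependence is Siegel's method [26], as extended to pseudoconcave spaces by Andreotti [1]. The interpolation inequality we use comes from the theory of separately analytic functions [14, 25].

## 2. Preliminaries

Let $\Delta_\rho\subset\mathbb C$ and $\mathbb B_\rho\subset\mathbb C^m$ be the closed disc and ball of radius $\rho$ about the origin, and let $\|h\|_K=\sup_K|h|$. Vector fields act on functions as derivations. An *exponential polynomial* is a finite linear combination of functions $t^je^{\mu t}$, with $j\geq0$ an integer and $\mu\in\mathbb C$. A quotient of two of them is called *exponential-rational*.

A connected real-analytic manifold $M$ has a complexification, in which it has arbitrarily small connected Stein neighborhoods $\Omega$ [11]. A subset of $M$ that is not Lebesgue null is not pluripolar in $\Omega$. We use the two-constants theorem [16] in the following form. Let $Y'\subsetneq Y$ be concentric closed complex balls and let $E\subset Y'$ be compact and nonpluripolar. There is $\theta\in(0,1)$ such that every $h$ holomorphic near $Y$ satisfies
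$$\|h\|_{Y'}\leq\|h\|_Y^{1-\theta}\|h\|_E^\theta.\tag{1}$$

A *denominator* of a vector $G$ of meromorphic functions is a holomorphic function $q\not\equiv0$ such that $qG$ is holomorphic and the common zeros of $q$ and $qG$ have codimension at least two. Two denominators differ by a holomorphic factor without zeros, and denominators pull back to denominators under submersions. By the solution of the second Cousin problem, a denominator exists on a Stein manifold whenever the polar divisor has zero Chern class. This is so on $\mathbb C^m$. It is also so on $\Omega\times\mathbb C$ if $G$ has no poles on the deformation retract $\Omega\times\{0\}$.

**Proposition 1** (W. Rothstein [23], M. V. Kazaryan [15]). *Let $\Omega$ be a connected complex manifold and let $h$ be holomorphic near $\Omega\times\{0\}$ in $\Omega\times\mathbb C$. If $h(x,\cdot)$ continues meromorphically to $\mathbb C$ for all $x$ in a nonpluripolar set, then $h$ continues meromorphically to $\Omega\times\mathbb C$.*

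Rothstein's theorem is the case in which the hypothesis holds for every $x$. Lemma 20 in Appendix A recalls the reduction to that case.

**Proposition 2** (H. Poincaré, H. Dulac; see [2]). *Let $p$ be an equilibrium of a real-analytic vector field $f$, with eigenvalues $\mu_1,\dots,\mu_m$ in the open left half-plane. There is a real-analytic local diffeomorphism $F:(\mathbb R^m,0)\to(M,p)$ that carries a real polynomial vector field $g$ to $f$. In suitable complex linear coordinates, $g=S+N$, where $S=\sum_j\mu_j\xi_j\partial_{\xi_j}$, and $N$ commutes with $S$ and has nilpotent linear part.*

Let $\mathcal P_\mu$ be the span of the monomials $\xi^\alpha$ with $\sum_j\alpha_j\mu_j=\mu$. It is finite-dimensional, $N$ acts nilpotently on it, and $\mathcal P_0$ consists of the constants. The flow $\psi_t$ of $g$ is therefore defined on $\mathbb C^m$ for all $t\in\mathbb C$, and
$$H\circ\psi_t=e^{\mu t}e^{tN}H,\qquad H\in\mathcal P_\mu.\tag{2}$$
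In particular, $\psi_t\to0$ uniformly on compact sets as $t\to+\infty$.

Let $\Gamma\subset\mathbb C$ be the additive group generated by the $\mu_j$, and let $\mathcal E$ be the ring of exponential polynomials with exponents in $\Gamma$. The group $\Gamma$ is free of finite rank. Approximating $-\operatorname{Re}$ by a rational-valued homomorphism and clearing denominators gives a homomorphism $w:\Gamma\to\mathbb Z$ with $w(\mu_j)>0$ for all $j$. Write
$$\lambda\cdot\xi=(\lambda^{w(\mu_1)}\xi_1,\dots,\lambda^{w(\mu_m)}\xi_m).$$
Since the functions $t^je^{\mu t}$ are linearly independent, there is a homomorphism of $\mathbb C$-algebras
$$\sigma:\mathcal E\to\mathbb C[\lambda,\lambda^{-1}],\qquad\sigma(t)=0,\quad\sigma(e^{\mu t})=\lambda^{w(\mu)}.$$
By (2), $\psi_t\xi$ is a polynomial in $\xi$ with coefficients in $\mathcal E$, and $\sigma$ turns it into $\lambda\cdot\xi$.

## 3. Problem Description

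### 3.1. The Closed Loop

The following assumptions hold throughout Sections 3–6. The state space $M\subset\mathbb R^d$ is a connected, embedded real-analytic submanifold without boundary, of dimension $m\geq1$. The closed loop
$$\dot x=f(x)\tag{3}$$
is real-analytic, and its flow $\phi_t$ is defined for all $t\geq0$. It has an exponentially stable equilibrium $p$, whose region of attraction is denoted by $\mathcal B$. The equilibrium is *almost globally asymptotically stable* if $M\setminus\mathcal B$ is null.

We regard the map $F$ of Proposition 2 as a germ with values in $\mathbb C^d$. Number the coordinates so that $x_1,\dots,x_m$ form a chart at $p$. For $x\in\mathcal B$ and large $t$, put $\xi(x)=\psi_{-t}F^{-1}(\phi_tx)$. This does not depend on $t$, and it extends to a local biholomorphism near each point of $\mathcal B$.

### 3.2. Exact Solutions

A solution is called *meromorphic* if its $d$ coordinates continue meromorphically to $\mathbb C$, and *exponential-rational* if they are exponential-rational. No uniformity in the initial condition is required.

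**Definition 3.** A *Riccati lift* of (3) is a real-analytic map $z=(z_0,\dots,z_\ell):M\to\mathbb R^{\ell+1}$, with $z_0=1$ and $(z_1,\dots,z_d)=x$, such that for a constant real matrix $A$,
$$\dot z=Az-(Az)_0\,z.\tag{4}$$

Equation (4) is a vector Riccati equation for $(z_1,\dots,z_\ell)$. Its solution is
$$z(\phi_tx)=\frac{e^{tA}z(x)}{(e^{tA}z(x))_0}.\tag{5}$$
A Riccati lift thus makes every solution exponential-rational, and hence meromorphic.

### 3.3. Problem Statement

We seek to reverse these implications and to determine $\mathcal B$. For meromorphic solutions, some further hypothesis is necessary, as Example 19 shows.

**Definition 4.** A *nondegenerate repeller* is either of the following:

- an equilibrium $e$ near which the equilibria form an analytic submanifold of some dimension $l\geq0$, and at which $Df(e)$ has $m-l$ eigenvalues with positive real part;
- a periodic orbit with $m-1$ Floquet multipliers of modulus greater than one.

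Either of the following hypotheses will suffice.

- **(A1)** Some trajectory in $\mathcal B$ tends to a nondegenerate repeller as $t\to-\infty$.
- **(A2)** $M$ is compact and $Df(p)=-\kappa I$ for some $\kappa>0$.

**Remark 5.** Hypothesis (A1) holds if $M$ is the union of the unstable manifolds of finitely many hyperbolic periodic orbits and compact normally hyperbolic manifolds of equilibria. Indeed, the unstable manifolds of dimension less than $m$ cannot cover the open set $\mathcal B$. On compact manifolds this includes all Morse–Smale systems and all gradient flows of Morse–Bott functions.

## 4. Rationality

This section shows that exact solvability makes $F$ a rational map. Under (A1), the proof has three parts: (i) the flow is continued meromorphically; (ii) estimates at the equilibrium and at the repeller are combined to bound orders of vanishing; (iii) the resulting algebraic relations are specialized by $\sigma$.

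### 4.1. Meromorphic Continuation

Take a connected Stein complexification $\Omega$ on which $f$ and the coordinates are holomorphic. Let $\mathcal W\subset\Omega\times\mathbb C$ consist of the pairs $(x,t)$ for which the solution from $x$ exists in $\Omega$ along the segment $[0,t]$. This set is open and connected. Call a vector $G$ of holomorphic functions on $\Omega$ *admissible* if $G(\phi_tx)$ extends from $\mathcal W$ to a meromorphic $\hat G(x,t)$ on $\Omega\times\mathbb C$.

**Proposition 6.** *If the solutions from a non-null subset of $M$ are meromorphic, then the coordinates are admissible and all solutions are meromorphic. If $G$ is admissible, then the germ $G\circ F$ extends to a meromorphic $G_0$ on $\mathbb C^m$, and*
$$\hat G(\phi_sx,t)=\hat G(x,s+t),\qquad(x,s)\in\mathcal W,\tag{6}$$
$$\hat G(x,t)=G_0(\psi_t\xi(x)),\qquad x\in\Omega\text{ near any given point of }\mathcal B.\tag{7}$$

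*Proof.* The first assertion follows from Proposition 1. Identity (6) holds near $s=t=0$, and hence on $\mathcal W\times\mathbb C$.

Given $\rho$, choose $T$ so that $\psi_T\mathbb B_\rho$ lies in the domain of $F$, and put $G_0(\xi)=\hat G(F(\psi_T\xi),-T)$. Since $(p,-T)\in\mathcal W$, this is holomorphic and equal to $G\circ F$ near $0$. It is therefore a well-defined meromorphic continuation to $\mathbb B_\rho$. Identity (7) holds for $t$ near a large real number, and hence for all $t$. ∎

### 4.2. Orders of Vanishing

**Proposition 7.** *Assume (A1) and let $G$ be admissible. There is a constant $C$ such that, for every $D\geq1$ and every polynomial $\Pi$ of degree at most $D$, either $\Pi(G)\equiv0$ or $\Pi(G)$ vanishes at $p$ to order at most $CD$.*

*Proof.* Let $q$ and $q_0$ be denominators of $\hat G$ and $G_0$. The functions
$$h=q^D\,\Pi(\hat G),\qquad h_0=q_0^D\,\Pi(G_0)$$
are holomorphic on $\Omega\times\mathbb C$ and $\mathbb C^m$, respectively. All the substitutions in (6) and (7) are submersions. On the domains of those identities we thus have
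$$h(\phi_sx,t)=u(x,s,t)^D\,h(x,s+t),\qquad h(x,t)=u_0(x,t)^D\,h_0(\psi_t\xi(x)),\tag{8}$$
where $u$ and $u_0$ are holomorphic, have no zeros, and do not depend on $\Pi$ or $D$. Each use of (8) on a compact set costs at most a factor $C^D$. Below, constants may change from line to line but never depend on $\Pi$ or $D$.

*Step 1: geometry of the repeller.* We construct a compact piece $\mathcal T\cong L\times Y$ of a complex submanifold of $\Omega$, where $L$ and $Y$ are closed balls and $L$ may be a point. Put $Y'=\frac12Y$. We also construct a closed ball $Y''\subset Y'$, a continuous function $\tau$ on $\mathcal T$, a compact non-null set $E\subset\mathcal B$, and a constant $\tau_0$, such that:

- (a) for $x\in\mathcal T$, we have $(x,-\tau(x))\in\mathcal W$ and $\phi_{-\tau(x)}x\in L\times Y'$;
- (b) identity (7) holds near $L\times Y''$;
- (c) trajectories through $E$ exist for all real times, and for every $x\in E$ and $r\geq0$ there is a real $s$ with $|s-r|\leq\tau_0$ and $\phi_{-s}x\in\mathcal T$.

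Suppose first that the repeller is an equilibrium $e$. The complexified manifold of equilibria $\Lambda$ attracts a complex neighborhood of $e$ exponentially in backward time. Hence $\pi=\lim_{t\to\infty}\phi_{-t}$ is a holomorphic retraction onto $\Lambda$ that is constant on trajectories. Complete it to a chart $(\pi,\eta)$ with $\Lambda=\{\eta=0\}$. After a linear change of $\eta$, the norm $|\eta|$ decreases at a uniform exponential rate in backward time on a small product $\mathcal T=L\times Y$. This gives (a) with constant $\tau$. The trajectory in (A1) contains a point $x_*$ with $\pi(x_*)=e$ and $\eta(x_*)$ in the interior of $Y'$. Shrinking $L$ and taking a small ball $Y''$ about $\eta(x_*)$ gives (b). A small compact neighborhood $E$ of $x_*$ in $M$ satisfies (c).

If the repeller is a periodic orbit, let $\mathcal T=Y$ be a small ball in a complexified cross-section, in coordinates in which the backward return map contracts the norm. Let $\tau$ be the total time of sufficiently many returns. Let $Y''\subset Y'$ be a small ball about a point of the trajectory in (A1). Take for $E$ the set swept out by the real points of $Y''$ in times $|t|\leq1$. Properties (a)–(c) again hold.

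*Step 2: estimate at the equilibrium.* Choose $a\geq1$ with $\xi(E)\subset\mathbb B_a$, and $T>0$ with $\psi_T\mathbb B_{2a}\subset\mathbb B_a$. For an entire function $H$, put $\tilde H(\xi,t)=H(\psi_t\xi)$. Then $\tilde H(\xi,t)=\tilde H(\psi_T\xi,t-T)$, so Lemma 21 gives
$$\|\tilde H\|_{\mathbb B_{2a}\times\Delta_1}\leq\|\tilde H\|_{\mathbb B_a\times\Delta_{T+1}}\leq2\,\|\tilde H\|_{\mathbb B_{2a}\times\Delta_1}^{1-\theta}\,\|\tilde H\|_{\xi(E)\times\Delta_{\rho_1}}^\theta,$$
with $\theta$ and $\rho_1\geq1$ independent of $H$. The same norm occurs at both ends, and it follows that
$$\|H\|_{\mathbb B_1}\leq2^{1/\theta}\|\tilde H\|_{\xi(E)\times\Delta_{\rho_1}}.$$
Apply this to $H=h_0\circ\psi_{-r}$, and use (8) and (c). With $\rho_2=\rho_1+\tau_0$, we obtain
$$\|h_0\|_{\psi_{-r}\mathbb B_1}\leq C_r^D\,\|h\|_{\mathcal T\times\Delta_{\rho_2}}\qquad\text{for every }r\geq0.\tag{9}$$
The constant depends on $r$, but the set on the right does not.

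*Step 3: estimate at the repeller.* Put $\rho_3=\rho_2+\|\tau\|_{\mathcal T}$. Use (a) and (8), and then Lemma 21 in each fiber $\{v\}\times Y$, $v\in L$. For some $\theta'\in(0,1)$ and $\rho_4$,
$$\|h\|_{\mathcal T\times\Delta_{\rho_2}}\leq C^D\|h\|_{L\times Y'\times\Delta_{\rho_3}}\leq2C^D\,\|h\|_{\mathcal T\times\Delta_{\rho_2}}^{1-\theta'}\,\|h\|_{L\times Y''\times\Delta_{\rho_4}}^{\theta'}.$$
Cancel as before. By (b), the points $\psi_t\xi(x)$ with $x\in L\times Y''$ and $|t|\leq\rho_4$ are defined, and they lie in some ball $\mathbb B_\rho$. So (8) yields
$$\|h\|_{\mathcal T\times\Delta_{\rho_2}}\leq C^D\|h_0\|_{\mathbb B_\rho}.\tag{10}$$

*Step 4: conclusion.* The radius $\rho$ is independent of $r$. We may therefore fix $r$ so large that $\psi_{-r}\mathbb B_1\supset\mathbb B_{2\rho}$. If $\Pi(G)\not\equiv0$ vanishes to order $\nu$ at $p$, then $h_0\not\equiv0$ vanishes to order $\nu$ at $0$. By (9), (10) and the Schwarz lemma,
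$$\|h_0\|_{\mathbb B_{2\rho}}\leq C^D\|h_0\|_{\mathbb B_\rho}\leq C^D2^{-\nu}\|h_0\|_{\mathbb B_{2\rho}}.$$
Thus $\nu\leq D\log_2C$. ∎

### 4.3. Three Sufficient Conditions

**Proposition 8.** *If (A1) holds and the solutions are meromorphic, then $F$ is rational.*

*Proof.* Fix $i\leq d$ and $s>0$. By forward completeness and Proposition 6, the vector
$$G=(x_1,\dots,x_m,\ x_i\circ\phi_s)$$
is admissible once $\Omega$ is shrunk. The polynomials of degree at most $D$ in $m+1$ variables form a space of dimension $\binom{D+m+1}{m+1}$. Vanishing of $\Pi(G)$ at $p$ to order greater than $CD$ imposes $O(D^m)$ linear conditions. For large $D$, Proposition 7 therefore gives $\Pi\neq0$ with $\Pi(G)\equiv0$.

One value of $D$ works for uncountably many $s$. Consider the matrix, with finitely many columns, whose columns list the Taylor coefficients at $0$ of the functions
$$F_1^{\alpha_1}\cdots F_m^{\alpha_m}\,(F_i\circ\psi_s)^\beta,\qquad|\alpha|+\beta\leq D.$$
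As functions of $s$, its entries belong to $\mathcal E$. Its maximal minors have uncountably many zeros, so they vanish identically. After $\sigma$ is applied, the columns are thus linearly dependent over $\mathbb C(\lambda)$. Hence there is a nonzero polynomial $\Pi$ such that
$$\Pi\big(\lambda,F_1(\xi),\dots,F_m(\xi),F_i(\lambda\cdot\xi)\big)=0$$
for small $\xi$ and $|\lambda|\leq1$.

The map $(F_1,\dots,F_m)$ is a local biholomorphism. For $\xi$ in a nonempty open set, the relation is therefore nontrivial, and $\lambda\mapsto F_i(\lambda\cdot\xi)$ is algebraic. By Proposition 6 this function is meromorphic on $\mathbb C$, so it is rational. Lemma 22 shows that $F_i$ is rational. ∎

**Proposition 9.** *If (A2) holds and the solutions are meromorphic, then $F$ is rational.*

*Proof.* There are no resonances, so $\psi_t\xi=e^{-\kappa t}\xi$. By (7) and the identity theorem, $\hat x_i(x,t)$ has period $2\pi\sqrt{-1}/\kappa$ in $t$. Write $\hat x_i(x,t)=\Psi(x,e^{-\kappa t})$, where $\Psi$ is meromorphic on $\Omega\times(\mathbb C\setminus\{0\})$. For $x$ near $p$, the function $\Psi(x,\lambda)=F_i(\lambda\xi(x))$ extends across $\lambda=0$. By Levi's theorem, meromorphic functions extend from Hartogs figures [27], so $\Psi$ is meromorphic on $\Omega\times\mathbb C$.

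For $x\in M$, the function $\Psi$ is holomorphic at $(x,1)$ and takes a real value there. The polar set of $\Psi$ and the zero sets of $\Psi\pm\sqrt{-1}$ therefore miss $M\times\{1\}$, and they meet each line $\{x\}\times\mathbb C$, $x\in M$, discretely. By Weierstrass preparation and compactness, they meet $\{x\}\times\Delta_1$ in at most $J$ points, with $J$ independent of $x\in M$.

Apply this at $\phi_{-r}x$, where $x\in\mathcal B$, and let $r\to\infty$. Since $\xi(\phi_{-r}x)=e^{\kappa r}\xi(x)$, the function $\lambda\mapsto F_i(\lambda\xi(x))$ takes the values $\infty$ and $\pm\sqrt{-1}$ at no more than $J$ points of $\mathbb C$. By Picard's theorem it is rational. Lemma 22 completes the proof. ∎

**Proposition 10.** *If the solutions from a non-null subset of $\mathcal B$ are exponential-rational, then $F$ is rational.*

*Proof.* Group the Taylor series as $F_i=\sum_\mu F_{i,\mu}$ with $F_{i,\mu}\in\mathcal P_\mu$. Let $x(t)$ be one of the given solutions and put $\xi=\xi(x(0))$. Then $\sum_\mu F_{i,\mu}(\psi_t\xi)$ is an asymptotic expansion of $x_i(t)$, to every exponential order, as $t\to+\infty$.

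Write $b(t)x_i(t)=a(t)$ with exponential polynomials $a$ and $b\neq0$. An exponential polynomial that is $O(e^{-ct})$ has no exponent with real part greater than $-c$. The relation therefore holds term by term for the expansion. This formal identity splits according to the cosets of $\Gamma$. Choose a coset in which $b$ has a nonzero part, and multiply by an exponential. We obtain a formal identity of the same form with $a,b\in\mathcal E$ and $b\neq0$.

Shift time by a rational number $s$ so that $b(0)\neq0$. Then $\sigma(b)\neq0$, since its value at $\lambda=1$ is $b(0)$. We may apply $\sigma$ term by term, because only finitely many terms contribute to each power of $\lambda$. It follows that $F_i(\lambda\cdot\psi_s\xi)$ is rational in $\lambda$. There are only countably many choices of $s$, so the points $\psi_s\xi$ obtained in this way form a nonpluripolar set. Apply Lemma 22. ∎

## 5. The Region of Attraction

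### 5.1. The Riccati Lift

Suppose that $F$ is rational. Write $F=(y_1,\dots,y_d)/y_0$ with polynomials $y_0,\dots,y_d$ that have no common factor. Since $F$ is real and holomorphic at $0$, we may take them real with $y_0(0)=1$. Let $y$ list the polynomials $g^j(y_0,\dots,y_d)$ for $j=0,\dots,J$, where $J$ is so large that their span is invariant under $g$. Then
$$gy=Ay,\qquad y(\psi_t\xi)=e^{tA}y(\xi)$$
for a real block companion matrix $A$.

**Proposition 11.** *If $F$ is rational, then the functions $g^jF_i$ generate the field $\mathbb C(\xi)$. Moreover, $z=y(\xi)/y_0(\xi)$ extends from a neighborhood of $p$ to a Riccati lift on all of $M$.*

*Proof.* The field generated by the $g^jF_i$ has transcendence degree $m$, so $\mathbb C(\xi)$ is a finite extension of it. Suppose that the degree exceeds one. A very general fiber of the corresponding rational map then contains points $\xi\neq\xi'$, outside $\{y_0=0\}$, at which all the $g^jF_i$ agree. Thus $F(\psi_t\xi)=F(\psi_t\xi')$ identically in $t$. For large $t$, this contradicts the injectivity of $F$ near $0$. This proves the first assertion.

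Near $p$, the components of $\xi$ are consequently rational functions of the $f^jx_i$. So $\xi$ and $z$ extend meromorphically to $\Omega$. It remains to exclude poles of $z$.

Near $x^0\in M$, write $z=v/v_0$, where $v=(v_0,\dots,v_\ell)$ consists of holomorphic germs with no common factor. Put $V(x,t)=e^{tA}v(x)$. By continuation from $(p,0)$ through $\mathcal W$,
$$V_i(x,t)=x_i(\phi_tx)\,V_0(x,t),\qquad i=1,\dots,d,$$
near $(x^0,0)$. Suppose that $v_0(x^0)=0$. Then $V_0,\dots,V_d$ all vanish on the hypersurface germ $Z=\{V_0=0\}$.

There is a hypersurface germ $\Sigma$ at $x^0$ outside which $\xi$ is a local biholomorphism and $V(x,t)$ is a nonzero scalar multiple of $y(\psi_t\xi(x))$. The common zeros of $y_0,\dots,y_d$ have codimension at least two. Hence $Z\subset\Sigma\times\mathbb C$, and so $Z$ contains the germ of $\Sigma'\times\mathbb C$ for a component $\Sigma'$ of $\Sigma$. By the companion form of $A$, every component of $v$ is a $t$-derivative of one of $V_0,\dots,V_d$ at $t=0$. Thus $v$ vanishes on $\Sigma'$, contradicting the absence of a common factor.

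Therefore $z$ is analytic on $M$. It is real and satisfies Definition 3 near $p$, and hence everywhere, since $M$ is connected. ∎

### 5.2. Global Stability

**Theorem 12.** *Let (3) be a forward complete, real-analytic system on a connected real-analytic submanifold $M\subset\mathbb R^d$, with an exponentially stable equilibrium $p$. The following are equivalent:*

1. *the solutions from a non-null subset of $\mathcal B$ are exponential-rational;*
2. *the normalizing map $F$ is rational;*
3. *the system has a Riccati lift.*

*If (A1) or (A2) holds, they are also equivalent to:*

4. *the solutions from a non-null subset of $M$ are meromorphic.*

*When conditions 1–3 hold, every solution is a rational function of $t,e^{\mu_1t},\dots,e^{\mu_mt}$, and*
$$\mathcal B=\{x\in M:\chi(x)\neq0\}$$
*for a real-analytic function $\chi$ with $\chi(p)=1$. In particular, $p$ is almost globally asymptotically stable.*

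*Proof.* Propositions 10 and 11 give $1\Rightarrow2\Rightarrow3$. By (5), condition 3 implies conditions 1 and 4. Under (A1) or (A2), Propositions 6, 8 and 9 give $4\Rightarrow2$.

Now take the lift of Proposition 11. The span of the components of $y$ is $g$-invariant, so it contains the component of $y_0$ in $\mathcal P_0$, which is the constant $1$. Write $1=\gamma^\top y$ with $\gamma$ real, and put $\chi=\gamma^\top z$.

Let $\mathcal V$ be the linear span of the vectors $y(\xi)$. For $v\in\mathcal V$, the entries of $e^{tA}v$ belong to $\mathcal E$, and
$$\lim_{t\to\infty}e^{tA}v=(\gamma^\top v)\,y(0).$$
Indeed, both statements are linear in $v$ and hold for $v=y(\xi)$. By the identity theorem, $z(M)\subset\mathcal V$. Formula (5) now gives the stated form of the solutions. It also shows that $z(\phi_tx)\to y(0)=z(p)$ whenever $\chi(x)\neq0$.

Conversely, $\chi\cdot y_0(\xi)=1$ holds near $p$, and hence on the connected set $\mathcal B$. So $\chi$ has no zeros there. Finally, the zero set of a nonzero analytic function on a connected manifold is null. ∎

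**Corollary 13.** *Suppose that a real-analytic Morse–Smale system on a compact connected manifold $M\subset\mathbb R^d$ has a stable equilibrium, and also a second stable equilibrium or a stable periodic orbit. Then almost every solution fails to be meromorphic.*

*Proof.* Hypothesis (A1) holds by Remark 5, and the equilibrium is not almost globally attractive. ∎

## 6. Compact State Spaces

**Theorem 14.** *Under the assumptions of Section 3.1, let $M$ be compact. Then (3) has a Riccati lift if and only if there are a smooth projective real variety $X$, birational over $\mathbb R$ to $\mathbb P^m$, and an analytic diffeomorphism $M\cong X(\mathbb R)$ under which:*

- *$f$ is the restriction of a regular vector field on $X$;*
- *the coordinates $x_i$ are rational functions that are regular on $X(\mathbb R)$.*

*Proof.* Suppose that $X$ exists. Since $X$ is rational, its Picard group is discrete. The identity component of its automorphism group therefore preserves a very ample class, and acts by projective transformations in the associated embedding. Trajectories have the form $[e^{tA}v]$, so the solutions are exponential-rational. Theorem 12 provides the lift.

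Conversely, if a lift exists, then by Theorem 12 we may take the lift $z$ of Proposition 11. Let $X_0\subset\mathbb P^\ell$ be the Zariski closure of the points $[y(\xi)]$. It is defined over $\mathbb R$ and is invariant under the Zariski closure $\mathcal G$ of $\{e^{tA}\}$. The field generated by the $y_j/y_0$ is $g$-invariant and contains the $F_i$, so it equals $\mathbb C(\xi)$. Thus $X_0$ is birational over $\mathbb R$ to $\mathbb P^m$.

Since $z$ contains $x$, the map $[z]:\Omega\to X_0$ is an injective immersion for a small conjugation-invariant $\Omega$. It lifts uniquely to the normalization $X_1$ of $X_0$. The lift commutes with conjugation. It is an open embedding, because it is injective and its target is normal of the same dimension. Hence $M$ is identified with a compact open subset of $X_1(\mathbb R)$ that consists of smooth points.

Let $X\to X_1$ be a functorial resolution of singularities. It is an isomorphism over the smooth locus, and the action of $\mathcal G$ lifts to it [17]. The number of connected components of the real locus is a birational invariant of smooth projective real varieties [6, Theorem 3.4.12]. So $X(\mathbb R)$ is connected and equals $M$. The vector field induced by $A$, and the ratios of homogeneous coordinates, have the required properties. ∎

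**Corollary 15.** *A closed connected surface carries, in some analytic embedding, a system with an exponentially stable equilibrium and a Riccati lift if and only if it is the sphere, the torus, or nonorientable. No closed manifold of dimension at least three that admits a metric of negative sectional curvature carries such a system.*

*Proof.* By Comessatti's theorem, an orientable real locus of a smooth projective rational surface is a sphere or a torus [8]. By Viterbo's theorem, a closed Lagrangian submanifold of a uniruled projective manifold of complex dimension at least three admits no metric of negative sectional curvature [10, Theorem 1.7.5]. Rational varieties are uniruled and real loci are Lagrangian, so Theorem 14 gives the negative statements.

For existence, use $\dot r=e_1-\langle e_1,r\rangle r$ on the sphere, and the product of two copies of its circle version on the torus. For the nonorientable surfaces, take a diagonal flow with distinct real exponents on $\mathbb P^2$, and repeatedly blow up real equilibria other than the stable one. Each blow-up adds a cross-cap. Embed the real locus in Euclidean space by $[v]\mapsto vv^\top/v^\top v$. ∎

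## 7. Exact Solutions on $\mathsf{SO}(n)$

Let $P$ be an orthogonal projection on $\mathbb R^n$, let $Q=I-P$, and let $k>0$. The closed loop of [21] is
$$\dot R=P-RPR+k\,RQ(R^\top-R)Q.\tag{11}$$

**Theorem 16.** *Suppose that $\operatorname{rank}P\in\{0,n-1,n\}$, or that $\operatorname{rank}P=1$ and $k$ is an integer. Then every solution of (11) on $\mathsf{SO}(n)$ is exponential-rational. In all other cases, almost every solution fails to be meromorphic.*

*Proof.* Choose coordinates with $P=\operatorname{diag}(I,0)$. The equation $\dot{\bar R}=P-\bar RP\bar R$ has the solution
$$\bar R(t)=[\sinh(Pt)+\cosh(Pt)\bar R(0)][\cosh(Pt)+\sinh(Pt)\bar R(0)]^{-1},$$
as in [21, 22]. Let $\bar R_{ij}$ denote the blocks of $\bar R(0)$. The lower right block of $\bar R(t)$ is
$$K(t)=\bar R_{22}-\tanh t\;\bar R_{21}(I+\tanh t\;\bar R_{11})^{-1}\bar R_{12}.$$
Substitution shows that $R=\bar R\operatorname{diag}(I,W)$, with $W$ a rotation, solves (11) exactly when
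$$\dot W=k(K^\top-WKW).\tag{12}$$

If $\operatorname{rank}Q\leq1$, the last term of (11) vanishes. If $P=0$, then $\dot R=k(I-R^2)$. The formula for $\bar R$ covers both cases, the second after a scaling of time.

If $\operatorname{rank}P=1$, choose $\bar R(0)$ to be a rotation that takes $e_1$ to $R(0)e_1$ within a plane spanned by $e_1$ and a unit vector $(0,u)$. Then $K(t)=I-uu^\top+R_{11}(t)uu^\top$. These matrices are symmetric and commute with each other. With
$$\Theta(t)=k\int_0^tK=kt(I-uu^\top)+k\log(\cosh t+R_{11}(0)\sinh t)\,uu^\top,$$
the solution of (12) is
$$W(t)=[\sinh\Theta+\cosh\Theta\;W(0)][\cosh\Theta+\sinh\Theta\;W(0)]^{-1}.$$
This holds for every $n$ and $k$, and it is exponential-rational when $k$ is an integer.

In the remaining cases, $\operatorname{rank}P\geq1$ and $\operatorname{rank}Q\geq2$. By Proposition 1, it suffices to find one solution that is not meromorphic. By restricting to an invariant block subgroup, we may assume that $\operatorname{rank}Q=2$ and that either $\operatorname{rank}P=2$, or $\operatorname{rank}P=1$ and $k\notin\mathbb Z$.

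Identify $W\in\mathsf{SO}(2)$ with a unit complex number $\zeta$, and put $\delta_\pm=\frac12[K_{11}+K_{22}\pm i(K_{21}-K_{12})]$. Equation (12) becomes $\dot\zeta=k(\delta_--\delta_+\zeta^2)$. Thus $\zeta=\eta_1/\eta_2$, where
$$\dot\eta=k\begin{bmatrix}0&\delta_-\\\delta_+&0\end{bmatrix}\eta.\tag{13}$$

Since $\operatorname{rank}P\leq\operatorname{rank}Q$, any matrix of norm less than one occurs as $\bar R_{11}$. Let it have a simple eigenvalue $\alpha\in(0,1)$, with right and left eigenvectors $v$ and $\tilde v$ satisfying $\tilde v^\top v=1$. At a complex time with $\tanh t=-1/\alpha$, the matrix $K$ has a simple pole with residue
$$Z=-\frac{(\bar R_{21}v)(\tilde v^\top\bar R_{12})}{1-\alpha^2}.$$
Orthogonality gives $|\bar R_{21}v|^2=(1-\alpha^2)|v|^2$ and $|\bar R_{12}^\top\tilde v|^2=(1-\alpha^2)|\tilde v|^2$. Since $Z$ has rank one,
$$(\operatorname{tr}Z)^2+(Z_{21}-Z_{12})^2=\|Z\|_F^2=|v|^2|\tilde v|^2.$$
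The local exponents of (13) at this pole are therefore $\pm\frac12k|v||\tilde v|$.

If all solutions with $|\zeta(0)|=1$ were meromorphic, the local monodromy would fix infinitely many lines and would be scalar. This forces $k|v||\tilde v|\in\mathbb Z$. For rank one, it says that $k\in\mathbb Z$, which is excluded. For rank two, take
$$\bar R_{11}=\begin{bmatrix}1/2&\varepsilon\\0&0\end{bmatrix},\qquad|v||\tilde v|=\sqrt{1+4\varepsilon^2}.$$
The condition cannot hold for all small $\varepsilon$. ∎

## 8. Examples

**Example 17** (Single-valuedness is needed). On the circle $x=(\cos\vartheta,\sin\vartheta)$, the system $\dot\vartheta=-\sin2\vartheta$ satisfies both (A1) and (A2). It has two stable equilibria. Its nonconstant solutions satisfy $x_1(t)=\pm(1+c^2e^{-4t})^{-1/2}$. Allowing one square root thus destroys the conclusion of Theorem 12.

**Example 18** (The stable equilibrium is needed). The Euler equations of an asymmetric free rigid body on a momentum sphere are solved by elliptic functions. These are meromorphic but not exponential-rational. By Theorem 12, they cannot occur in a system with an exponentially stable equilibrium that satisfies (A1) or (A2).

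**Example 19** (The global hypotheses are needed). On $(0,\infty)$, the system $\dot x=-x\log x$ has the entire solutions $\exp(ce^{-t})$, which are not exponential-rational for $c\neq0$. Here $Df(1)=-1$, but there is no repeller and the state space is not compact. On $\mathbb R$, the system $\dot x=1-x^2$ has exponential-rational solutions and $\mathcal B=(-1,\infty)$. It is not forward complete.

## 9. Conclusions

The Riccati formulas that occur in attitude control are instances of a general rigidity. For a forward complete analytic closed loop with an exponentially stable equilibrium, exponential-rational solutions force a Riccati lift and almost global stability. Under (A1) or (A2), meromorphic solutions already do so. On a compact manifold, the design of such a closed loop is a problem about vector fields on rational varieties, and the topology of the state space can make it impossible.

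We have not decided whether compactness alone can replace (A1) and (A2). Closed-form solutions with branch points lie outside the classification, and Theorem 16 does not exclude them.

## References

[1] A. Andreotti, Théorèmes de dépendance algébrique sur les espaces complexes pseudo-concaves, *Bull. Soc. Math. France* 91 (1963).

[2] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, 1988.

[3] H. Bass, G. Meisters, Polynomial flows in the plane, *Adv. Math.* 55 (1985).

[4] S. P. Bhat, D. S. Bernstein, A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon, *Systems Control Lett.* 39 (2000).

[5] A. Białynicki-Birula, Some theorems on actions of algebraic groups, *Ann. of Math.* 98 (1973).

[6] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[7] N. A. Chaturvedi, A. K. Sanyal, N. H. McClamroch, Rigid-body attitude control, *IEEE Control Syst. Mag.* 31 (2011).

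[8] A. Comessatti, Sulla connessione delle superficie razionali reali, *Ann. Mat. Pura Appl.* 23 (1914).

[9] I. A. Dynnikov, A. P. Veselov, Integrable gradient flows and Morse theory, *St. Petersburg Math. J.* 8 (1997).

[10] Y. Eliashberg, A. Givental, H. Hofer, Introduction to symplectic field theory, *Geom. Funct. Anal.*, Special Volume (2000).

[11] H. Grauert, On Levi's problem and the imbedding of real-analytic manifolds, *Ann. of Math.* 68 (1958).

[12] A. Guillot, Meromorphic vector fields with single-valued solutions on complex surfaces, *Adv. Math.* 354 (2019).

[13] A. Guillot, J. Rebelo, Semicomplete meromorphic vector fields on complex surfaces, *J. Reine Angew. Math.* 667 (2012).

[14] M. Jarnicki, P. Pflug, *Separately Analytic Functions*, European Mathematical Society, 2011.

[15] M. V. Kazaryan, Meromorphic continuation with respect to groups of variables, *Mat. Sb.* 125 (1984).

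[16] M. Klimek, *Pluripotential Theory*, Oxford University Press, 1991.

[17] J. Kollár, *Lectures on Resolution of Singularities*, Princeton University Press, 2007.

[18] S. Kowalevski, Sur le problème de la rotation d'un corps solide autour d'un point fixe, *Acta Math.* 12 (1889).

[19] M. D. Kvalheim, P. Arathoon, Linearizability of flows by embeddings, arXiv:2305.18288.

[20] Z. Liu, N. Ozay, E. D. Sontag, Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings, arXiv:2312.17045.

[21] J. Markdahl, J. Hoppe, L. Wang, X. Hu, A geodesic feedback law to decouple the full and reduced attitude, arXiv:1702.05646.

[22] J. Markdahl, X. Hu, Exact solutions to a class of feedback systems on SO(n), *Automatica* 63 (2016).

[23] W. Rothstein, Ein neuer Beweis des Hartogsschen Hauptsatzes und seine Ausdehnung auf meromorphe Funktionen, *Math. Z.* 53 (1950).

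[24] M. A. Shayman, Phase portrait of the matrix Riccati equation, *SIAM J. Control Optim.* 24 (1986).

[25] J. Siciak, Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$, *Ann. Polon. Math.* 22 (1969).

[26] C. L. Siegel, Meromorphe Funktionen auf kompakten analytischen Mannigfaltigkeiten, *Nachr. Akad. Wiss. Göttingen* (1955).

[27] Y.-T. Siu, *Techniques of Extension of Analytic Objects*, Marcel Dekker, 1974.

## A. Lemmas

The following facts are classical. Proofs are included in the form needed above.

**Lemma 20.** *Under the hypotheses of Proposition 1, $h(x,\cdot)$ continues meromorphically to $\mathbb C$ for every $x\in\Omega$.*

*Proof.* Work on a relatively compact connected open set that meets the given set in a nonpluripolar set. Such open sets exhaust $\Omega$. After rescaling, $h=\sum_jh_j(x)t^j$ with $|h_j|\leq1$. Let $r_i(x)$ be the radius of the largest disc about $0$ on which $h(x,\cdot)$ is meromorphic with at most $i$ poles, counted with multiplicity. Hadamard's formula states that
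$$v_k(x):=\limsup_{j\to\infty}\frac1{jk}\log\left|\det\big(h_{j+a+b}(x)\big)_{0\leq a,b<k}\right|=-\frac1k\sum_{i<k}\log r_i(x).$$
Thus $v_k(x)$ is nonincreasing in $k$, and it tends to $-\infty$ exactly when $h(x,\cdot)$ is meromorphic on $\mathbb C$.

The upper regularizations $v_k^*$ are plurisubharmonic or identically $-\infty$, and they equal $v_k$ outside a pluripolar set [16]. Their decreasing limit is $-\infty$ on a nonpluripolar set, and hence everywhere. Since $v_k\leq v_k^*$, the claim follows. ∎

**Lemma 21.** *Let $Y$, $Y'$, $E$ and $\theta$ be as in (1). For $\rho\geq1$, put $\rho^*=(2\rho)^{1/\theta}$. Every $h$ holomorphic near $Y\times\mathbb C$ satisfies*
$$\|h\|_{Y'\times\Delta_\rho}\leq2\,\|h\|_{Y\times\Delta_1}^{1-\theta}\,\|h\|_{E\times\Delta_{\rho^*}}^\theta.$$

*Proof.* Write $h=\sum_jh_j(x)t^j$, and denote the two norms on the right by $a$ and $b$. Cauchy's estimates give $\|h_j\|_Y\leq a$ and $\|h_j\|_E\leq b(\rho^*)^{-j}$. By (1), $\|h_j\|_{Y'}\leq a^{1-\theta}b^\theta(2\rho)^{-j}$. Multiply by $\rho^j$ and sum over $j$. ∎

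**Lemma 22.** *Let $H$ be a holomorphic germ at $0\in\mathbb C^m$. If the power series $H(\lambda\cdot\xi)$ in $\lambda$ is rational for all $\xi$ in a nonpluripolar set, then $H$ is rational.*

*Proof.* Write $H(\lambda\cdot\xi)=\sum_jH_j(\xi)\lambda^j$. The $H_j$ are polynomials, since the weights are positive. For some $J$, the series is a quotient of polynomials of degree at most $J$ for all $\xi$ in a nonpluripolar, hence Zariski dense, set. For these $\xi$, the linear system
$$\sum_{i=0}^Jb_iH_{j-i}(\xi)=0,\qquad j>J,$$
has a nonzero solution. Its maximal minors therefore vanish identically, so it has a nonzero solution with $b_i\in\mathbb C[\xi]$. Put $b(\xi,\lambda)=\sum_ib_i(\xi)\lambda^i$. Then $b(\xi,\lambda)H(\lambda\cdot\xi)$ is a polynomial. Fixing $\lambda\neq0$ with $b(\cdot,\lambda)\not\equiv0$ shows that $H$ is rational. ∎
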